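# The closed-loop price of optimized constraint tightening in robust MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing the disturbance feedback gain of a robust model predictive controller offline reduces its constraint tightening. This paper determines how much that can cost in closed loop. The setting is a linear system with a symmetric polytopic disturbance set, a nominal quadratic cost, LQR terminal gain and cost, and horizon $N$. Let $r$ be the largest deviation from the LQR law within the tube of the gain. The closed-loop deviation is shown to be at most $\frac12(1+\sqrt{N+1})\,r$ in root mean square, and ultimately at most $(2N^{3/2}+1)\,r$. The first constant is optimal over admissible designs up to $O(N^{-3/2})$, and exactly optimal when $N+1$ is a square. The algorithm of Parsi et al. attains both orders under a constant disturbance, on systems with $O(N)$ states and mixed state-input constraints. On these systems, tube MPC tightens every constraint at least as much, yet converges to the LQR law. Additional stagewise bounds remove the growth in $N$ without changing the feasible initial states.

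## I. INTRODUCTION

Model predictive control (MPC) selects each input by re-optimizing a constrained plan. Under bounded additive disturbances, the constraints on the plan are tightened by the amount that a feedback gain needs in order to reject them [2].

Existing methods differ in how this gain is chosen. Tube MPC (TMPC) uses the linear quadratic regulator (LQR) [3]. Fully parameterized disturbance-affine MPC (FPD) optimizes the gain online [4], as do the system level methods [5], [6]. Offline optimization appears in [7], [8] and in the optimized constraint tightening (OCT) algorithm of Parsi, Anagnostaras, Iannelli and Smith [1], which minimizes the norm of the tightening.

A smaller tightening enlarges the feasible set and lowers the planned cost. Its effect on the realized cost is less well understood. TMPC converges to the LQR law under every admissible disturbance sequence [3], whereas [1], [4], [6] establish input-to-state stability with a problem-dependent gain. Convergence or a prescribed $\ell_2$ gain can be obtained by changing the cost [9], [10]. Almost sure convergence is known under conditions that include independent disturbances which are arbitrarily small with positive probability [11]. For OCT itself, [1] reports costs within 0.5% of TMPC in a simulation with random disturbances. No matching worst-case bounds appear to be available.

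In this paper, such bounds are derived for symmetric disturbance sets and LQR terminal gain and cost.

- Consecutive optimal plans satisfy one quadratic inequality. It bounds the deviation from the LQR law in terms of the horizon and the tube radius alone (Section III).
- Conversely, every periodic sequence of plans that satisfies this inequality strictly occurs in closed loop for some system, up to two arbitrarily small auxiliary inputs. This holds for both OCT and FPD, at every horizon longer than the plans. It yields matching lower bounds, on systems whose dimension grows linearly with the plan length (Section IV).
- A modification with nominal MPC complexity removes the dependence on the horizon (Section V).

Section VI gives a two-state example in which the cost ratio of OCT to TMPC is arbitrarily large. The strategy of proving tightness by realizing the solutions of an inequality is borrowed from performance estimation in optimization [12].

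*Notation.* The norm $\|\cdot\|$ is Euclidean. Maxima and inequalities of vectors are row-wise. A bold symbol $\mathbf c=(c_0,\dots,c_{N-1})$ is a block vector, and $S\mathbf c=(c_1,\dots,c_{N-1},0)$ is its shift. For a sequence $a_k$, let $\operatorname{rms}(a_k)^2=\limsup_{n}\frac1n\sum_{k<n}\|a_k\|^2$.

## II. BACKGROUND

### A. Problem formulation

Consider the system and constraints
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad Fx_k+Gu_k\le b,\qquad w_k\in\mathbb W.$$

**Assumption 1.** The set $\mathbb W=-\mathbb W$ is a bounded polytope, $(A,B)$ is stabilizable, and $Q,R\succ0$. The terminal gain $K$ and terminal weight $P$ solve the LQR problem for $(A,B,Q,R)$.

Write $A_K=A+BK$ and $\Psi=R+B^\top PB$. The *deviation from the LQR law* is $c=\Psi^{1/2}(u-Kx)$. The Riccati equation gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|c\|^2. \tag{1}$$
The average cost of a trajectory is
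$$\bar J=\limsup_n\tfrac1n\textstyle\sum_{k<n}(x_k^\top Qx_k+u_k^\top Ru_k).$$
Its value for the unconstrained LQR, under the same disturbances, is denoted by $\bar J_{\rm LQ}$.

### B. Existing methodologies

A gain $M=(M_1,\dots,M_N)$ answers a disturbance $w$ with the input $M_iw$, $i$ steps later. Here $M_i$ stands for $M_i^{\rm off}B_w$ in [1]; $B_w$ is injective in all examples below. The state response is $\Phi_1=B_w$, $\Phi_{i+1}=A\Phi_i+BM_i$, with $M_i:=K\Phi_i$ for $i>N$. The tightenings are
$$t_i(M)=\sum_{j=1}^i\theta_j(M),\qquad \theta_j(M)=\max_{w\in\mathbb W}(F\Phi_j+GM_j)w\ge0 .$$

**Definition 1 (Admissible design).** A gain $M$ and a closed convex set $\mathcal X_T$ form an admissible design if, for all $x\in\mathcal X_T$ and $w\in\mathbb W$,
$$(F+GK)x\le b-t_N,\qquad A_Kx+\Phi_{N+1}w\in\mathcal X_T. \tag{2}$$

These are the conditions of [1, Assumption 2]. The controller applies the first input of the solution of
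$$\begin{aligned}\min\ &\textstyle\sum_{i=0}^{N-1}(\hat x_i^\top Q\hat x_i+\hat u_i^\top R\hat u_i)+\hat x_N^\top P\hat x_N\\ \text{s.t. }&\hat x_0=x_k,\quad \hat x_{i+1}=A\hat x_i+B\hat u_i,\\ &F\hat x_i+G\hat u_i\le b-t_i\quad(0\le i<N),\qquad \hat x_N\in\mathcal X_T.\end{aligned} \tag{3}$$

Each gain has an associated terminal set
$$\mathcal X_T(M)=\{x:\ (F+GK)A_K^ix\le b-t_{N+i}(M)\ \text{ for all } i\ge0\}.$$
Substitution in (2) shows that
$$\theta_j(M)\le\theta_j(M')\ \text{ for all } j\quad\Longrightarrow\quad (M,\mathcal X_T(M'))\text{ is admissible}. \tag{4}$$

The three controllers compared in [1] are as follows.

- **TMPC** uses $M^K_i=KA_K^{i-1}B_w$ and the terminal set $\mathcal X_T(M^K)$.
- **OCT** keeps this terminal set. It minimizes $\|(t_0,\dots,t_{N-1})\|$ over $M$, subject to (2) and $t_i\le b$. As a safeguard, [1, Remark 3] suggests also imposing $t_i\le t_i(M^K)$.
- **FPD** minimizes the same nominal cost over the plan and an arbitrary causal disturbance gain. It enforces the constraints robustly, and its terminal set is the maximal robust positively invariant set under $K$.

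## III. UPPER BOUNDS ON THE CLOSED-LOOP DEVIATION

### A. An inequality between consecutive plans

The deviation of a gain from the LQR law, and the radius of its tube, are
$$\Delta_j=\Psi^{1/2}(M_j-K\Phi_j),\qquad r=\max_{w_1,\dots,w_N\in\mathbb W}\Big\|\sum_{j=1}^N\Delta_jw_j\Big\|. \tag{5}$$
Write $\boldsymbol\Delta w=(\Delta_1w,\dots,\Delta_Nw)$. Let $\mathbf c_k$ be the optimal plan at time $k$, in the coordinates $c_{k,i}=\Psi^{1/2}(\hat u_i-K\hat x_i)$. The applied deviation is $c_{k,0}$. By (1), $\mathbf c_k$ is the feasible plan of least norm.

**Proposition 1.** Let Assumption 1 hold, let the design be admissible, and let (3) be feasible at time $k$. Then $S\mathbf c_k+\boldsymbol\Delta w_k$ is feasible at time $k+1$, and
$$\langle\mathbf c_{k+1},\ S\mathbf c_k+\boldsymbol\Delta w_k-\mathbf c_{k+1}\rangle\ge0. \tag{6}$$

*Proof.* This plan is the candidate of [1, Proposition 2]. Its states and inputs are $\hat x_{i+1}+\Phi_{i+1}w_k$ and $\hat u_{i+1}+M_{i+1}w_k$, with $\hat u_N=K\hat x_N$. It is feasible by (2) and the identity $t_{i+1}=t_i+\theta_{i+1}$. Inequality (6) is the standard optimality condition for the least-norm point of a convex set. ∎

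For TMPC, $\boldsymbol\Delta=0$, so $\|\mathbf c_{k+1}\|^2\le\|\mathbf c_k\|^2-\|c_{k,0}\|^2$. Hence $c_{k,0}\to0$, as shown in [3].

### B. Peak and average deviation

Define
$$\gamma_N=\tfrac12\big(1+\sqrt{N+1}\big).$$

**Proposition 2 (Upper bounds).** Let Assumption 1 hold, let the design be admissible, and let (3) be feasible at $x_0$. For every disturbance sequence in $\mathbb W$,
$$\limsup_k\|c_{k,0}\|\le(2N^{3/2}+1)\,r, \tag{7}$$
$$\Big|\sqrt{\bar J}-\sqrt{\bar J_{\rm LQ}}\Big|\le\operatorname{rms}(c_{k,0})\le\gamma_N\,r. \tag{8}$$

*Proof.* Set $w_k=0$ for $k<0$. The part of the gain's response that is still pending at time $k$ is
$$s_{k,i}=\sum_{j=i+1}^N\Delta_jw_{k+i-j},\qquad\text{so that}\qquad \mathbf s_{k+1}=S\mathbf s_k+\boldsymbol\Delta w_k. \tag{9}$$
Since $0\in\mathbb W$, $\|s_{k,i}\|\le r$. Define $\mathbf z_k=\mathbf c_k-\mathbf s_k$ and $\mathbf d_k=\mathbf z_k-S\mathbf z_{k-1}$. Then (6) reads $\langle\mathbf z_k+\mathbf s_k,\mathbf d_k\rangle\le0$. Using $2\langle\mathbf z_k,\mathbf d_k\rangle=\|\mathbf z_k\|^2+\|\mathbf d_k\|^2-\|S\mathbf z_{k-1}\|^2$, it becomes
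$$\|\mathbf z_k\|^2-\|\mathbf z_{k-1}\|^2+\|z_{k-1,0}\|^2+\|\mathbf d_k\|^2+2\langle\mathbf s_k,\mathbf d_k\rangle\le0. \tag{10}$$
Because $S^N=0$,
$$\mathbf z_k=\textstyle\sum_{l=0}^{N-1}S^l\mathbf d_{k-l},\qquad k\ge N. \tag{11}$$

*Peak.* Let $D_k=\sum_{l=0}^{N-1}\|\mathbf d_{k-l}\|$, so that $D_k\ge\|\mathbf z_k\|$ by (11). Sum (10) over $N$ steps, and use $\|\mathbf s_k\|\le\sqrt N r$ and the Cauchy–Schwarz inequality:
$$\|\mathbf z_k\|^2-\|\mathbf z_{k-N}\|^2\le-\tfrac1ND_k\big(D_k-2N^{3/2}r\big).$$
Suppose $\|\mathbf z_k\|\ge2N^{3/2}r+\eta$ with $\eta>0$. Then $\|\mathbf z_{k-N}\|^2\ge\|\mathbf z_k\|^2+\eta^2/N$, and the argument repeats backwards in time. It gives $\max_{l<N}\|\mathbf z_l\|^2\ge\lfloor k/N\rfloor\eta^2/N$, which fails for large $k$. Thus $\limsup\|\mathbf z_k\|\le2N^{3/2}r$, and (7) follows. In particular, $\mathbf z_k$ and $\mathbf d_k$ are bounded.

*Average.* The vector $s_{k,i}-\frac12s_{k+i,0}$ has the form $\frac12\sum_j\pm\Delta_jw_{k+i-j}$. By symmetry of $\mathbb W$, its norm is at most $r/2$. Completing the square gives
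$$\|d_{k,i}\|^2+2\langle s_{k,i},d_{k,i}\rangle\ge-\tfrac14r^2+\langle s_{k+i,0},d_{k,i}\rangle .$$
Insert this in (10), sum over $k=1,\dots,n$, and group the inner products by $\tau=k+i$. By (11), $\sum_id_{\tau-i,i}=z_{\tau,0}$. The incomplete groups at the two ends contribute a bounded amount, so
$$\sum_{\tau<n}\big(\|z_{\tau,0}\|^2+\langle s_{\tau,0},z_{\tau,0}\rangle\big)\le\tfrac14nNr^2+O(1).$$
The summand equals $\|c_{\tau,0}-\frac12s_{\tau,0}\|^2-\frac14\|s_{\tau,0}\|^2$. Hence $\operatorname{rms}(c_{k,0}-\frac12s_{k,0})\le\frac12\sqrt{N+1}\,r$, and therefore $\operatorname{rms}(c_{k,0})\le\gamma_Nr$.

*Cost.* The difference between the closed-loop and LQR trajectories is an undisturbed trajectory that starts at zero and has deviation $c_{k,0}$. By (1), its cost over $n$ steps is at most $\sum_{k<n}\|c_{k,0}\|^2$. The triangle inequality gives the first part of (8). ∎

In particular, TMPC achieves $\bar J=\bar J_{\rm LQ}$. If the disturbances lie in $\rho\mathbb W$ with $0\le\rho\le1$, the proof applies with $\rho r$ in place of $r$. Thus (7) is an explicit asymptotic gain, independent of the constraints.

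**Remark 1 (Zero-mean noise).** If $w_k$ has zero mean given the past, the usual argument of stochastic MPC [2] applies:
$$\mathbb E\|\mathbf c_{k+1}\|^2\le\mathbb E\|\mathbf c_k\|^2-\mathbb E\|c_{k,0}\|^2+\mathbb E\|\boldsymbol\Delta w_k\|^2 .$$
Averaging $\|\sum_j\pm\Delta_jw\|^2$ over the signs gives $\|\boldsymbol\Delta w\|\le r$. The long-run average of $\mathbb E\|c_{k,0}\|^2$ is therefore at most $r^2$. Average costs under zero-mean noise cannot reveal the factor $\gamma_N$.

## IV. MATCHING LOWER BOUNDS

### A. Realization of periodic plans

Proposition 2 uses only (6). Time invariance of the constraints, or optimality of the tightening, might be expected to give further restrictions. The next result shows that they do not for strict periodic solutions, up to two small inputs and one step of horizon.

**Proposition 3 (Realization).** Let $L\ge2$, let $\Delta_1,\dots,\Delta_L\in\mathbb R^{m\times n}$, and let $\mathbb W_0\subset\mathbb R^n$ be a symmetric bounded polytope. Let $(\mathbf p_k,w_k)\in\mathbb R^{mL}\times\mathbb W_0$, $k\in\mathbb Z$, be periodic and satisfy
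$$\langle\mathbf p_{k+1},\ S\mathbf p_k+\boldsymbol\Delta w_k-\mathbf p_{k+1}\rangle>0. \tag{12}$$
For every sufficiently small $\varepsilon>0$, there is a system satisfying Assumption 1 with $m+2$ inputs, $L(m+2n+4)$ states and $\mathbb W=\mathbb W_0\times[-1,1]$. Its constraint set is a compact symmetric neighborhood of the origin. For some state $x_0$, the following hold at every horizon $N>L$.

1. The OCT design problem is solved by a gain $M^*$ whose deviations (5) are $\Delta_1,\dots,\Delta_L$, padded with zeros. All solutions have the same tightening, which nowhere exceeds that of TMPC.
2. TMPC is feasible at $x_0$.
3. From $x_0$ and under the disturbances $(w_k,0)$, both OCT and FPD apply $c_{k,0}=(p_{k,0},v_k)$ with $\|v_k\|=\varepsilon$, for all $k\ge0$. So does the admissible design $(M^*,\mathcal X_T(M^*))$ with horizon $L$.
4. If $x_0$ and the disturbances are perturbed by at most a sufficiently small $\zeta$, with the disturbances remaining in $\mathbb W$, these inputs change by $O(\zeta)$, uniformly in $k$.

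The construction uses one constraint for each phase of the period. At time $k$, that constraint forces the plan $\mathbf p_k$ and slightly rewards an auxiliary input $v_k$. Applying $v_k$ activates the constraint of the next phase. By (12), the current plan already satisfies that constraint, so the optimizer sees no reason to avoid it.

*Proof.* Let $T\ge2$ be a period. Take $\varepsilon$ such that $2\varepsilon^2$ is smaller than the left side of (12) for every $k$. Note that (12) implies $\mathbf p_k\ne0$. Define $r$ and $\mathbf s_k$ by (5) and (9), using $L$, $\mathbb W_0$ and the periodic sequence $w_k$.

*Step 1: System and cost.* The inputs are $(u,v)\in\mathbb R^m\times\mathbb R^2$ and the disturbances are $(w,\varphi)$. The state stores the last $L$ inputs and the last $2L$ disturbances. Let $R=I/(L+1)$. Let $Q$ be diagonal, with weight $1/(L+1)$ on stored inputs and any positive weight on stored disturbances.

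Each input is charged $L+1$ times, and there are no cross terms. Hence $K=0$ and $\Psi=I$, so $c=(u,v)$.

Write $u(\tau)$ for the value of $u$ at time $\tau$, and define
$$\tilde u(\tau)=u(\tau)-\textstyle\sum_{j=1}^L\Delta_jw(\tau-j).$$
The gain $M^*$ is $M^*_j(w,\varphi)=(\Delta_jw,0)$ for $j\le L$, and zero afterwards. Under it, future disturbances affect neither $\tilde u$ nor $v$.

*Step 2: Constraints.* For $q=0,\dots,T-1$, let $\nu_q=(\cos\frac{\pi q}{T},\sin\frac{\pi q}{T})$. Phase indices are read modulo $T$. Distinct vectors $\nu_q$ have inner product at most $\cos(\pi/T)$ in absolute value. With $\kappa$ to be chosen, define
$$\begin{aligned}g_q(\tau)&=\textstyle\sum_{i=0}^{L-1}\langle p_{q,i},\tilde u(\tau-L+1+i)\rangle+2\varepsilon\langle\nu_q,v(\tau-L+1)\rangle,\\ y_q(\tau)&=g_q(\tau)-\tfrac{\kappa}{\varepsilon}\langle\nu_{q-1},v(\tau-L)\rangle,\\ \beta_q&=\langle\mathbf p_q,\mathbf p_q-\mathbf s_q\rangle+2\varepsilon^2 .\end{aligned}$$
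The constraints at time $\tau$ are
$$|y_q(\tau)|+\kappa|\varphi(\tau-L+1)|\le2\kappa-\beta_q\qquad\text{for all }q, \tag{13}$$
$$v(\tau)\in\mathbb V:=\operatorname{conv}\{\pm\varepsilon\nu_0,\dots,\pm\varepsilon\nu_{T-1}\}. \tag{14}$$
Each constraint (13) stands for four linear rows. In addition, the entries of $\tilde u(\tau),\dots,\tilde u(\tau-L)$, of the stored values of $v$, and of the stored disturbances are bounded by $\kappa$ in absolute value. All rows are linear in the current state and input, and they define a compact symmetric set.

Choose $\lambda>0$ such that
$$\lambda\|\mathbf p_0\|^2>\beta_0+\sqrt L\,r\|\mathbf p_0\|,$$
and put $U=\max\{\lambda\|\mathbf p_0\|,\ r+\max_k\|\mathbf p_k\|\}$. Call a trajectory *regular* if, at all times, its disturbances lie in $\mathbb W$, $\|u\|\le U$, and $v\in\{0,\varepsilon\nu_0,\dots,\varepsilon\nu_{T-1}\}$.

There is a constant $C$, independent of $\kappa$, that bounds $|\beta_q|$, $|g_q|$ and the absolute entries of $\tilde u,v,w,\varphi$ on all regular trajectories. Fix
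$$\kappa>2C/(1-\cos(\pi/T)).$$
The origin is then interior to the constraint set. On a regular trajectory, (14) holds and the additional bounds hold strictly. For (13), there are three cases.

- If $\varphi(\tau-L+1)=0$, it holds strictly, since $|y_q|\le\kappa+C$.
- If $v(\tau-L)\ne\varepsilon\nu_{q-1}$, it holds strictly, since $|y_q|\le\kappa\cos(\pi/T)+C$.
- If $v(\tau-L)=\varepsilon\nu_{q-1}$, then $|y_q|=\kappa-g_q$. It holds for all $|\varphi|\le1$ exactly when
$$g_q(\tau)\ge\beta_q. \tag{15}$$

*Step 3: Offline problem.* Under $M^*$, the rows of (13) have $\theta_{L-1}=\kappa$ and all other $\theta_j=0$. In every other row, $\theta_j(M^*)$ is zero or independent of the gain. Under $M^K=0$, the signal $y_q$ does not depend on $\varphi$, so the rows of (13) have $\theta_{L-1}\ge\kappa$. Hence $\theta_j(M^*)\le\theta_j(M^K)$ for all $j$. Also $t_i(M^*)\le b$, so by (4), $M^*$ is feasible for the OCT design problem.

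Now take any causal gain and any stage $i\ge L-1$. By symmetry of $\mathbb W$, the tightening is a seminorm of the row. The tightenings $t^\pm$ of the rows $y_q\pm\kappa\varphi$ therefore satisfy
$$t^++t^-\ge2\kappa. \tag{16}$$
Thus $(t^+)^2+(t^-)^2\ge2\kappa^2$, with equality only if $t^+=t^-=\kappa$. The negated rows have the same tightenings, and $M^*$ minimizes every remaining entry individually. This proves item 1.

*Step 4: Feasibility.* Let $x_k$ be the state that stores the inputs $(p_{\tau,0},\varepsilon\nu_\tau)$ and disturbances $(w_\tau,0)$ of the preceding times $\tau<k$. At $x_k$, consider the plan
$$(\hat u_0,\dots,\hat u_{L-1})=\mathbf p_k,\qquad \hat v_0=\varepsilon\nu_k, \tag{17}$$
with all other inputs zero, including those beyond the horizon.

A tightened or terminal inequality at stage $i$ says that the constraints at time $k+i$ hold for all disturbances, when the plan is supplemented by a gain. For OCT, this gain is $M^*$ if $i<N$ and zero if $i\ge N$. For FPD, choose $M^*$ for the first $N$ inputs; later inputs are zero under the terminal law. For $(M^*,\mathcal X_T(M^*))$, the gain is $M^*$ at every stage. All these trajectories are regular, and stages $L-1$ and $L$ always use $M^*$.

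At stages $i\le L-2$, the value of $\varphi$ in (13) is a stored zero. At stages $i>L$, $v(k+i-L)=0$. By Step 2, only two instances of (15) remain. Under $M^*$, $\tilde u(k+i)=\hat u_i-s_{k,i}$, with $s_{k,L}=0$. The first instance holds with equality:
$$g_k(k+L-1)=\langle\mathbf p_k,\mathbf p_k-\mathbf s_k\rangle+2\varepsilon^2=\beta_k.$$
For the second, $g_{k+1}(k+L)=\langle\mathbf p_{k+1},S(\mathbf p_k-\mathbf s_k)\rangle$. Using (9),
$$g_{k+1}(k+L)-\beta_{k+1}=\langle\mathbf p_{k+1},S\mathbf p_k+\boldsymbol\Delta w_k-\mathbf p_{k+1}\rangle-2\varepsilon^2>0 .$$
Hence (17) is feasible for all three controllers.

For TMPC at $x_0$, take $(\hat u_0,\dots,\hat u_{L-1})=\lambda\mathbf p_0$ and all other inputs zero. The resulting trajectories are regular, and only the first instance of (15) arises. It holds because, for all disturbances,
$$g_0(L-1)\ge\lambda\|\mathbf p_0\|^2-\sqrt L\,r\|\mathbf p_0\|>\beta_0.$$
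This proves item 2.

*Step 5: Optimality.* Let $\hat{\mathbf u}=(\hat u_0,\dots,\hat u_{L-1})$. By (16), whatever the gain, every feasible plan at $x_k$ has a nominal value $y_k(k+L-1)\ge\beta_k-\kappa$. Equivalently,
$$\langle\mathbf p_k,\hat{\mathbf u}\rangle+2\varepsilon\langle\nu_k,\hat v_0\rangle\ge\alpha\|\mathbf p_k\|^2+2\varepsilon^2, \tag{18}$$
with $\alpha=1$. By (14), $\delta:=\varepsilon^2-\varepsilon\langle\nu_k,\hat v_0\rangle\ge0$, and (18) gives $\langle\mathbf p_k,\hat{\mathbf u}-\alpha\mathbf p_k\rangle\ge2\delta$. For any $\alpha\ge\frac12$, expanding around $(\alpha\mathbf p_k,\varepsilon\nu_k)$ yields
$$\|\hat{\mathbf u}\|^2+\|\hat v_0\|^2\ge\alpha^2\|\mathbf p_k\|^2+4\alpha\delta+\varepsilon^2-2\delta\ge\alpha^2\|\mathbf p_k\|^2+\varepsilon^2 .$$
Thus (17) is optimal, and it is the unique optimal nominal plan by strict convexity. The disturbance $(w_k,0)$ then leads to $x_{k+1}$. Induction proves item 3.

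*Step 6: Perturbations.* Near $x_k$, (18) holds with $\alpha$ close to 1. Here $\alpha$ is an affine function of $v(k-1)$ and the stored values of $w$ only. All inequalities other than (14) and (18) had uniform slack in Step 4. Therefore (17), with $\alpha\mathbf p_k$ in place of $\mathbf p_k$, is feasible, and it is optimal by Step 5.

The applied $v$ is again exactly $\varepsilon\nu_k$. Since $\alpha$ does not depend on the stored values of $u$, errors do not accumulate, and $\alpha=1+O(\zeta)$ at all times. This proves item 4. ∎

### B. Worst-case plans

It remains to find large periodic solutions of (12). Define
$$q_L=\Big\lfloor\tfrac12\big(L+1+\sqrt{L+1}\big)\Big\rfloor,\qquad \underline\gamma_L=\frac{q_L+\sqrt{L\,q_L(L+1-q_L)}}{L+1}.$$

**Proposition 4 (Lower bounds).** Let $L\ge2$ and $\eta>0$. Each of the following occurs for a system as in Proposition 3, with $7L$ states, three inputs, $r=1$ and a constant disturbance:

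(a) $\|c_{k,0}\|\ge\underline\gamma_L-\eta$ for all $k$;

(b) $\limsup_k\|c_{k,0}\|\ge L^{3/2}/7$.

These bounds hold for OCT and FPD at every horizon $N>L$, and for an admissible design with horizon $L$. Moreover, $\underline\gamma_L=\gamma_L-O(L^{-3/2})$, and $\underline\gamma_L=\gamma_L$ when $L+1$ is a perfect square.

*Proof.* Take $m=n=1$, $\mathbb W_0=[-1,1]$ and $w_k=1$. Let $\Delta_j=1$ for a single index $j$, with the other entries zero. Then $r=1$ and $\langle\mathbf p,\boldsymbol\Delta\rangle=p_{j-1}$. With $p_L=0$,
$$E(\mathbf p):=\langle\mathbf p,\mathbf p-S\mathbf p\rangle=\tfrac12p_0^2+\tfrac12\sum_{l=1}^L(p_{l-1}-p_l)^2 .$$

(a) Let $j=L+1-q_L$, $p_0=\underline\gamma_L$ and $\vartheta=(q_L-p_0)/L$. Set $p_{l-1}-p_l=-\vartheta$ for $l<j$, and $p_{l-1}-p_l=1-\vartheta$ for $l\ge j$. These increments sum to $p_0$, so $p_L=0$. Since $p_{j-1}=q_L(1-\vartheta)$,
$$2\big(E(\mathbf p)-p_{j-1}\big)=p_0^2+L\vartheta^2-q_L=0,$$
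because $\underline\gamma_L$ is a root of this quadratic in $p_0$. For the constant sequence $\mathbf p_k=\alpha\mathbf p$ with $0<\alpha<1$, the left side of (12) is $\alpha(1-\alpha)E(\mathbf p)>0$. Apply Proposition 3 with $\alpha$ close to 1.

To compare the constants, write $q_L=\frac12(L+1)(1+\cos\omega)$ and $\cos\omega^*=1/\sqrt{L+1}$, with $\omega,\omega^*\in[0,\pi]$. Then
$$\underline\gamma_L=\tfrac12+\tfrac12\sqrt{L+1}\,\cos(\omega-\omega^*).$$
The rounding in $q_L$ gives $\omega-\omega^*=O(1/L)$. No rounding occurs when $L+1$ is a square.

(b) Let $j=\lceil L/2\rceil$ and $p_i=\min\{i+1,L-i\}$. Then $E(\mathbf p)=j=p_{j-1}$, and
$$\|\mathbf p\|^2\ge\int_0^L\min\{\tau,L-\tau\}^2\,d\tau=L^3/12 .$$
Put $\rho=\langle\mathbf p,S\mathbf p\rangle/\|\mathbf p\|^2\in[0,1)$, so that $\langle\mathbf p,\boldsymbol\Delta\rangle=(1-\rho)\|\mathbf p\|^2$. Fix $\sigma\in(\rho,1)$ and $\mu\in(0,1)$. One period consists of
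$$\mathbf p_k=(1-\sigma^k)\,\mathbf p\quad(k=1,\dots,T-1),\qquad \mathbf p_T=\tfrac\mu2\big(\mathbf f+\|\mathbf f\|\mathbf e_0\big),$$
where $\mathbf f=S\mathbf p_{T-1}+\boldsymbol\Delta$ and $\mathbf e_0=(1,0,\dots,0)$. Each transition satisfies (12):

- A step from $\alpha\mathbf p$ to $\alpha'\mathbf p$ requires $0<\alpha'<\rho\alpha+1-\rho$. This holds because $\sigma>\rho$.
- The vector $\mathbf h=\frac12(\mathbf f+\|\mathbf f\|\mathbf e_0)$ satisfies $\langle\mathbf h,\mathbf f\rangle=\|\mathbf h\|^2>0$. The step to $\mathbf p_T=\mu\mathbf h$ therefore gives $\mu(1-\mu)\|\mathbf h\|^2>0$.
- The return to $(1-\sigma)\mathbf p$ is allowed because $\mathbf p_T\ge0$ and $1-\sigma<1-\rho$.

As $T\to\infty$, $\mathbf f\to S\mathbf p+\boldsymbol\Delta$. This limit has inner product $\|\mathbf p\|^2$ with $\mathbf p$, so its norm is at least $\|\mathbf p\|$. Finally, $p_{T,0}\ge\frac\mu2\|\mathbf f\|$ and $\frac12\|\mathbf p\|\ge L^{3/2}/\sqrt{48}>L^{3/2}/7$. Apply Proposition 3 with $T$ large and $\mu$ close to 1. ∎

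Taking $L=N$ shows that $\gamma_N$ is optimal over admissible designs, to the stated accuracy. Taking $L=N-1$ shows that the worst-case factors for OCT itself are $(\frac12+o(1))\sqrt N$ in root mean square and $\Theta(N^{3/2})$ in peak. The safeguard of [1, Remark 3] does not help, because it is already satisfied.

**Remark 2.** In these systems, $\bar J=\operatorname{rms}(c_{k,0})^2+\bar J_{\rm LQ}$. The last term is proportional to the weight on the stored disturbances, which is arbitrary. The cost bound in (8) is therefore equally sharp. From the same initial state, TMPC attains $\bar J_{\rm LQ}$.

## V. MODIFIED ROBUST MPC CONTROLLER

The plans above postpone a large correction indefinitely. This can be prevented by applying constraint tightening [3], [7] to the deviation itself. Choose any matrix $H$, for example $H=[I\ \ {-I}]^\top$, and compute offline
$$h_i=\sum_{j=i+1}^N\max_{w\in\mathbb W}H\Delta_jw .$$
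The vector $h_0$ is the exact extent of the tube along the rows of $H$.

**Algorithm 1 (Robust MPC with bounded deviation).**

1. At $k=0$, solve (3). Choose vectors $\eta_\tau\ge0$ with $\eta_\tau\to0$ and $\eta_i\ge Hc_{0,i}-h_i$ for $i<N$.
2. At each $k\ge1$, solve (3) with the additional constraints
$$Hc_{k,i}\le h_i+\eta_{k+i},\qquad 0\le i<N. \tag{19}$$
3. At every step, apply the first input.

**Proposition 5.** Under the hypotheses of Proposition 2, Algorithm 1 is recursively feasible and satisfies (7) and (8). Moreover, $Hc_{k,0}\le h_0+\eta_k$ for all $k$.

*Proof.* The plan $\mathbf c_0$ satisfies (19) by construction. If $\mathbf c_k$ satisfies (19), then, with $c_{k,N}=0$ and $h_N=0$,
$$H(c_{k,i+1}+\Delta_{i+1}w_k)\le h_{i+1}+\eta_{k+1+i}+(h_i-h_{i+1})=h_i+\eta_{k+1+i}.$$
The candidate of Proposition 1 therefore remains feasible. Hence (6) holds, and so does Proposition 2. The last claim is (19) for $i=0$. ∎

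The set of feasible initial states is unchanged, and (19) adds only stagewise linear constraints. One may take $\eta_\tau=0$ for $\tau\ge N$. With $H=[I\ \ {-I}]^\top$, every coordinate of the deviation then stays within its range over the tube from step $N$ on.

**Remark 3.** The bound $h_0$ cannot be lowered uniformly over admissible designs. Take the system of Step 1 above, and impose only $\|\tilde u(\tau)\|_\infty\le\eta$. The design $(M^*,\mathcal X_T(M^*))$ is admissible. Every controller that satisfies this constraint keeps $u$ within $\eta$ of the response of $M^*$.

## VI. NUMERICAL EXAMPLES

Both examples can be checked by hand.

**System 1.** Let $a\ge4$, $Q=R=I$ and $N\ge2$. The state is $x=(\xi_1,\xi_2)$, the input is $(u,v)$, and
$$x_{k+1}=(w_k,v_k),\qquad |w_k|\le1,$$
$$|u-a\xi_1|+|v-2a\xi_2|\le2a+1,\qquad |v|\le1,\qquad\|x\|_\infty\le2 .$$
Here $K=0$ and $\Psi=\operatorname{diag}(1,2)$. TMPC tightens the first constraint by $a$. OCT chooses $M_1=(a,0)^\top$, which removes every tightening except the unavoidable one on $\xi_1$. Thus $r=a$.

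Consider a state with $\xi_2=1$ and $4/a\le|\xi_1|\le1$. The first constraint implies $|u|+v\ge a|\xi_1|-1\ge3$. Minimizing $u^2+2v^2$ gives $v=1$ and $|u|=a|\xi_1|-2$. Zero inputs afterwards are feasible for OCT, so this plan is optimal and $\xi_2$ remains equal to 1.

From $x_0=(1,1)$, and under any sequence $w_k=\pm1$, OCT therefore has average cost $(a-2)^2+3$. TMPC is feasible at $x_0$, using $(u,v)=(a,0)$, and has average cost 1. For $a=100$, the ratio is 9607. With fair coin flips and $a\to\infty$, the example also shows that the bound $r^2$ in Remark 1 is sharp.

**System 2.** For $L=15$, Proposition 4(a) gives $\Delta_6=1$ and
$$\mathbf p=(2.5,\ 3,\ 3.5,\ 4,\ 4.5,\ 5,\ 4.5,\ \dots,\ 1,\ 0.5).$$
The tube has radius 1, while the closed loop holds a constant deviation arbitrarily close to $\gamma_{15}=2.5$.

## VII. CONCLUSIONS AND OUTLOOK

For symmetric disturbance sets and LQR terminal gain and cost, the tube of an optimized gain need not describe the closed loop. In the worst case, re-optimization amplifies its radius by about $\sqrt N/2$ in root mean square and by order $N^{3/2}$ in peak. This occurs even when the tightening is nowhere larger than that of TMPC. Online optimization of the gain does not help on the systems constructed, whereas stagewise bounds on the deviation remove the amplification.

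The constants in the two peak bounds do not match. The horizon-dependent lower bounds use mixed constraints, a number of rows that grows with the period, and a state dimension proportional to $N$. Whether the same orders occur in fixed dimension, or under box constraints alone, is left open.
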